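# Brittleness Needs an Unbounded Horizon: Tight Smoothness Bounds for Pareto-Optimal One-Way Trading

Claude

*Autonomous unpublished manuscript*

**Abstract.** Angelopoulos, Dürr, Elenter and Lefki showed that Pareto-optimal algorithms for one-way trading are *brittle*: an arbitrarily small error in the predicted maximum rate can drive the performance ratio from the consistency to the robustness. Their adversary may use arbitrarily many rates. We show that this impossibility does not extend to any finite horizon, and we determine how fast it sets in as the horizon grows.

If the horizon $n$ is known, there is an exactly Pareto-optimal algorithm whose profit guarantee is Lipschitz in the prediction error. The best Lipschitz constant is $\Theta(n^2)$, and we find its leading coefficient. We also identify the optimal degradation curve at errors of order $n^{-2}$, a truncated hyperbola that a single algorithm attains at every point. These results extend to user-specified performance profiles. If the horizon is unknown, we give a Pareto-optimal algorithm whose Lipschitz constant on inputs of length $n$ is $\Theta(n)$, for all $n$ simultaneously, and prove that its leading coefficient is optimal.

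## 1 Introduction

An online algorithm that receives a prediction is usually judged on three criteria [9, 10]. Its *consistency* is its competitive ratio when the prediction is correct, and its *robustness* is the ratio when the prediction is arbitrary. Its *smoothness* describes how the guarantee deteriorates as the error grows. An algorithm is *Pareto-optimal* if it has the best consistency available at its robustness.

*One-way trading* is a standard example of a conflict among these criteria. A trader converts a unit budget to another currency, in irrevocable installments, at exchange rates in $[1,M]$ that are revealed one by one [6]. Sun et al. [11] found a Pareto-optimal algorithm for a prediction $\hat p$ of the maximum rate. Angelopoulos, Dürr, Elenter and Lefki [1] then proved that all such algorithms are *brittle*: under an arbitrarily small error, they guarantee nothing beyond their robustness. As a remedy, they introduced *performance profiles*, with which a user gives up some consistency in return for tolerance to errors. Later work cites their theorem as showing that smoothness can require leaving the Pareto front [4, 5].

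The proof in [1] takes a worst-case input and inserts one more rate just below $\hat p$. This costs the adversary nothing, because the input length is unbounded. However, trading periods are often fixed in advance, and a known horizon is one of the original variants of the problem [6]. In that variant, the inserted rate must displace another one.

It is not clear that this helps the trader. An algorithm that knows the horizon has to meet a more demanding Pareto front, so it again exhausts its budget in the worst case. We show that the displaced rate nevertheless removes brittleness, and that its value to the adversary determines the best possible smoothness.

### 1.1 Contribution

We measure smoothness by the least $K$ such that a $c$-consistent algorithm earns at least $\hat p/c-K\eta$ when the prediction error is $\eta$. Definition 2.1 extends this measure to profiles.

Our first result (Theorem 3.1) applies to every finite horizon $n$ and every feasible profile. Let $\mu$ be the part of the budget that $n-1$ rates cannot force the trader to spend. We show that the profile can be respected with $K=2/\mu$, with no loss in any of its guarantees. Conversely, a discontinuity that consumes a fraction $\omega$ of the budget forces $K\ge\omega^2/(4\mu)$. In particular, smooth Pareto-optimal algorithms exist for every finite horizon (Corollary 3.2).

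In Section 4 we obtain sharp bounds for the step profiles of [1]. Theorem 4.1 gives the optimal $K$ up to a factor $1+o(1)$, together with the optimal degradation curve near each discontinuity. We deduce the order of the tradeoff between consistency and smoothness. We also show that the answer remains $\Theta(n^2)$ when consistency is measured in the worst case over all predictions, as in [11].

In Section 5 we return to the unknown horizon of [1]. We give an algorithm that is Pareto-optimal in that model and has asymptotically optimal smoothness on inputs of each length (Theorem 5.1).

The table summarizes the results for a robustness $r$ above the optimal competitive ratio and a prediction $\hat p>r$. Here $c_\infty$ is the optimal consistency for an unknown horizon, $\omega=(\frac1{c_\infty}-\frac1r)\frac{\hat p}{\hat p-1}$, and $L=\ln\frac{\hat p-1}{r-1}$. Each row refers to the Pareto front of its own model.

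| Setting | Best $K$ of a Pareto-optimal algorithm |
|---|---|
| Unknown horizon, all inputs | $\infty$ [1] |
| Known horizon $n$ | $(1+o(1))\,\dfrac{\omega^2}{2r(1-\omega)^2}\,n^2$ |
| Unknown horizon, inputs of length at most $n$ | $(1+o(1))\,\dfrac{r\omega^2}{L^2}\,n$ |

As for techniques, we express the budget spent on an input as the area of a union of rectangles, one per rate. Smoothing a profile makes new rectangles available to the adversary. We show that it either gains nothing from them or places two rates so close together that one is almost wasted. The sharp bounds balance the area of such a rectangle against the value of one round.

**Related work.** The closest result is due to Benomar, Croissant, Perchet and Angelopoulos [4]. They obtain Pareto-optimality and optimal smoothness together for *deterministic* one-max search, in which the budget is indivisible. Our measure agrees with their additive one up to an additive constant. One-way trading is the randomized version of that problem, for which they cite the impossibility of [1]. Benomar and Perchet [5] obtain smoothness by random perturbation, at a cost in consistency or robustness. Li, Christianson and Li [8] study optimality for each individual prediction, including an error-tolerant variant. Wang et al. [12] compare known and unknown horizons in online conversion, with predictions of the horizon rather than of the rates.

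We use several known tools. Our algorithms are threat-based in the sense of El-Yaniv et al. [6], and Lemma 2.2 is their argument in geometric form. The idea of reusing the budget saved on non-worst-case inputs appears in [6] and in the algorithm Ada-PO of [1], which spends it on rates above the prediction. The area we work with is the two-dimensional hypervolume indicator. Its Monge property [7], the resulting concavity [2], and the square-root rule for placing points [3] are known, and we include short proofs of the forms we need.

## 2 Preliminaries

An input $\sigma$ is a sequence of rates $p_1,p_2,\ldots$ in $[1,M]$, with maximum $p^*$. On seeing $p_i$, the algorithm exchanges an amount $a_i\ge0$ of its unit budget. Whatever remains is exchanged at the last rate. With *horizon* $n<\infty$, the input has length $n$ and the algorithm knows this. Horizon $n=\infty$ denotes the model of [1]: the input has any finite length, and the last rate is announced only when it arrives.

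The *surplus* after round $i$ is $y_i=\sum_{k\le i}a_k(p_k-1)$. The profit $A(\sigma)$ is one plus the final surplus. Randomization does not help, since each $a_i$ can be replaced by its expectation. For $n=\infty$, the optimal competitive ratio $r^*$ is the root of $r=\ln\frac{M-1}{r-1}$ [6].

A *profile* is any function $F:[1,M]\to[1,\infty)$. An algorithm *respects* $F$ if $A(\sigma)\ge p^*/F(p^*)$ for all $\sigma$, and $F$ is *feasible* if such an algorithm exists. For $c\le r$, the *Pareto profile* $P_{r,c}$ equals $c$ at $\hat p$ and $r$ elsewhere. Given $r$ and $\hat p$, let $c_n$ be the least $c$ for which $P_{r,c}$ is feasible with horizon $n$. An algorithm is *Pareto-optimal* if it respects $P_{r,c_n}$.

**Definition 2.1.** An algorithm $A$ respects $F$ *$K$-smoothly* if, for every input $\sigma$,
$$A(\sigma)\ \ge\ \frac{q}{F(q)}-K\,|p^*-q|\qquad\text{for all }q\in[1,M].\tag{2.1}$$
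We write $K_n(F)$ for the infimum of such $K$ over all algorithms with horizon $n$, and set $K_n(F)=\infty$ if there is none.

Taking $q=p^*$ shows that such an algorithm respects $F$ exactly. For $F=P_{r,c}$, it is $r$-robust and $c$-consistent, and earns at least $\hat p/c-K|p^*-\hat p|$.

A *demand* is a nondecreasing function $d:[1,M]\to[0,\infty)$ with $d(1)=0$. We set $d(p)=d(M)$ for $p>M$. The demand of a profile and the demand met by an algorithm are
$$d_F(p)=\sup_{q\le p}\Big(\frac q{F(q)}-1\Big)^+,\qquad d_A(p)=\sup_{q\le p}\ \inf_{\sigma:\,p^*=q}\big(A(\sigma)-1\big).$$
If $A$ respects $F$, then $d_A\ge d_F$. A *jump* of $d$ at $q\in(1,M]$ has *size* $J=d(q^+)-d(q^-)>0$ and *weight* $J/(q-1)$. The weight is the amount that must be exchanged at rate $q$ to raise the surplus by $J$.

> **Algorithm Threat($d$).** On each rate $p$, if the current surplus $y$ is less than $d(p)$, exchange $(d(p)-y)/(p-1)$.

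For $p>1$, let $u(p)=1/(p-1)$ and $B(p,h)=[0,u(p)]\times[0,h]$. We call $B(p,d(p))$ the *box* of $p$ under $d$, and write $R(d)$ for the union of the boxes of all rates in $(1,M]$. Let $W_k(d)$ be the supremum of the area covered by at most $k$ boxes. Then $W_\infty(d)=\sup_kW_k(d)$ is the area of $R(d)$.

**Lemma 2.2 (Appendix A).** Let $n\le\infty$. Every algorithm $A$ with horizon $n$ satisfies $W_n(d_A)\le1$. Conversely, if $W_n(d)\le1$, then Threat($d$) stays within its budget and earns at least $1+d(p^*)$. Hence $F$ is feasible if and only if $W_n(d_F)\le1$.

The *log-length* of an interval $(p,p')$ with $p>1$ is $\ln\frac{p'-1}{p-1}$. The next lemma describes the area that the adversary loses by skipping such an interval.

**Lemma 2.3 (Appendix A).** Suppose that $d$ is affine with slope $s>0$ on an interval $(p,p')$ of log-length $\lambda$. Define the (curved) *triangle* of this interval as
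$$T=\{(v,d(x)):\ p<x<p',\ u(p')<v\le u(x)\}\subseteq R(d).$$
Then $T$ meets no box of a rate outside $(p,p')$, and its area is between $s\lambda^2/(2+\lambda)$ and $s\lambda^2/2$. Moreover, a single box covers an area of at least $s(1+2/\lambda)^{-2}$ within $T$.

## 3 Smoothing a Profile at No Cost

The *reserve* of a feasible profile $F$ is
$$\mu_n(F)=1-W_{n-1}(d_F).$$
It is the budget that Threat($d_F$) is sure to hold after $n-1$ rates. It governs the smoothness of every profile, whether or not the profile is unimodal or a step function.

**Theorem 3.1 (Appendix B).** Let $F$ be feasible with horizon $n<\infty$, and let $\mu=\mu_n(F)$.

1. If $\mu>0$ and $K=2/\mu$, then Threat($d^K$) respects $F$ $K$-smoothly, where
$$d^K(p)=\sup_{p\le q\le M}\ d_F(q)\Big(\frac{p-1}{q-1}\Big)^K\quad(p>1),\qquad d^K(1)=0.$$
2. If $d_F$ has a jump of weight $\omega$, then $K_n(F)\ge\omega^2/(4\mu)$. In particular, $K_n(F)=\infty$ if $\mu=0$.

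The first part holds even if $W_n(d_F)=1$, that is, even if $F$ already consumes the entire budget. The Pareto profile is such a case, and its robustness requirement makes the reserve positive.

**Corollary 3.2 (Appendix B).** Let $n<\infty$, let $r>1$ be a robustness attainable with horizon $n$, and let $\hat p\in(r,M]$. Put $L=\ln\frac{\hat p-1}{r-1}$. There is a Pareto-optimal algorithm such that, on every input,
$$A(\sigma)\ \ge\ \frac{\hat p}{c_n}-2r\Big(1+\frac{2n}L\Big)^2|p^*-\hat p|.$$

The case $\hat p>r$ is the one relevant to brittleness, since the ratio of any algorithm is at most $p^*$. Corollary 4.3 treats all predictions together. Our lower bounds for a known horizon rest on the following inequality.

**Lemma 3.3 (Appendix B).** If $A$ respects $F$ with horizon $n\le\infty$, then for all $p\in(1,M]$ and $q>p$,
$$d_A(p)\ \le\ d_F(q^-)+\mu_n(F)\,\frac{(p-1)(q-1)}{q-p}.$$

For $n=\infty$ and $\hat p>r$, the profile $P_{r,c_\infty}$ has reserve zero. The lemma then bounds the worst-case profit by $\hat p/r$ at every $p^*<\hat p$, which recovers the brittleness found in [1].

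The intuition for Theorem 3.1 is as follows. Where $d^K$ exceeds $d_F$, it is very steep. An adversary who uses such a rate would do better to increase it, unless the next rate is extremely close. But in that case, deleting the first of the two rates changes the spending by at most $1/K$. The adversary is then effectively left with $n-1$ rates, and the reserve pays for the smoothing.

## 4 The Optimal Smoothness of Step Profiles

Following [1], a *step profile* takes values $t_1>\dots>t_{\hat\imath}<\dots<t_l$ on consecutive intervals $I_i=[q_i,q_{i+1})$ that partition $[1,M]$, the last one being closed. We assume that all $t_i>1$. To include $P_{r,c}$, we allow $I_{\hat\imath}$ to be the single point $\hat p$, in which case the next interval is open on the left.

The demand $d$ of a step profile is right-continuous, piecewise affine with slopes in $[0,1]$, and zero near $1$. It equals $(p/t_i-1)^+$ on $I_i$ for $i\le\hat\imath$, and it can jump only at $q_2,\dots,q_{\hat\imath}$. We call its affine pieces of positive slope *rising intervals*. If these have slopes $s_i$ and log-lengths $L_i$, we set
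$$\Lambda=\sum_i\sqrt{s_i}\,L_i .$$

We are interested in profiles that leave no budget unused. A *tight sequence* with limit $F$ consists of step profiles $F_n$ on the same partition as the step profile $F$, whose values converge to those of $F$, and such that $W_n(d_{F_n})=1$. We verify in Appendix C that the following are tight sequences:

- the Pareto profiles $P_{r,c_n}$, for $r^*<r<\hat p$;
- the smallest feasible multiples of a step profile with no single-point interval, which are the best extensions considered in [1].

**Theorem 4.1 (Appendix C).** Let $(F_n)$ be a tight sequence with limit $F$. Suppose that $d=d_F$ has $\Lambda>0$ and at least one jump, and let $\omega$ be the largest weight of a jump.

1. $K_n(F_n)=(1+o(1))\,\dfrac{\omega^2}{2\Lambda^2}\,n^2$.
2. Let $q$ be a jump of $d$ of size $J$, and let $\theta>0$. If $A_n$ respects $F_n$ with horizon $n$, then its worst-case profit on inputs with $p^*=q-\theta/n^2$ is at most
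$$1+d(q^-)+\min\Big\{J,\ \frac{\Lambda^2(q-1)^2}{2\theta}\Big\}+o(1).$$
3. One sequence of algorithms respects $F_n$, has the smoothness of part 1, and attains the bound of part 2 up to $o(1)$ for every $q$ and $\theta$.

Thus, at this scale, the user does not have to trade the guarantee at one error against the guarantee at another.

We now describe the algorithms. Write $\mu=\mu_n(F_n)$, which turns out to be $(1+o(1))\Lambda^2/(2n^2)$. For $\varepsilon\in(0,1)$ and a jump $q$ of $d_{F_n}$ of size $J_q$, define
$$\varphi_q(q-\eta)=\Big(\min\Big\{J_q-\frac{\varepsilon\eta}{\mu},\ \frac{(1-\varepsilon)\mu(q-1)^2}{\eta}\Big\}\Big)^+\quad(\eta>0),\tag{4.1}$$
and let $\varphi_q(p)=0$ for $p\ge q$. The algorithm is Threat($d_{F_n}+\sum_q\varphi_q$), with $\varepsilon$ tending slowly to zero. The first term in (4.1) makes it unprofitable for the adversary to reveal $q-\eta$ *instead of* $q$. The second makes it unprofitable to reveal $q-\eta$ *in addition to* $q$, because the extra spending is less than $\mu$, the value of a round elsewhere.

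**Corollary 4.2 (Appendix C).** Fix $r^*<r<\hat p\le M$, and let $\omega=(\frac1{c_\infty}-\frac1r)\frac{\hat p}{\hat p-1}$. Then
$$K_n(P_{r,c_n})=(1+o(1))\,\frac{\omega^2}{2r(1-\omega)^2}\,n^2 .$$
Moreover, for every fixed $c'\in[c_\infty,r)$, uniformly over $c\in[c_n,c']$,
$$K_n(P_{r,c})=\Theta\Big(\frac1{c-c_n+n^{-2}}\Big).$$

For example, the experiments of [1] use $M=100$, $r=4$ and $\hat p=67.8$. Here $c_\infty\approx2.12$ and $\omega\approx0.224$, and the coefficient of $n^2$ is about $0.0104$.

In [4, 11], one consistency value must serve all predictions. The order of growth is the same under that convention.

**Corollary 4.3 (Appendix C).** Fix $r\in(r^*,M)$. Let $\bar c_n$ be the least $c$ such that $P_{r,c}$ is feasible with horizon $n$ for every $\hat p\in[1,M]$. Then $\sup_{\hat p}K_n(P_{r,\bar c_n})$ is finite for every $n\ge2$ and is $\Theta(n^2)$.

## 5 A Horizon-Oblivious Algorithm

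If the horizon is unknown, the algorithm cannot count on the adversary running out of rounds. It can still use what it has already saved. A *record* is a rate that exceeds $1$ and all earlier rates. An input that climbs to the prediction in $t$ records must skip long intervals, and this saves $\Omega(1/t)$ of the budget. Replacing a jump by a ramp of slope $\gamma$ costs $O(1/\gamma)$. This suggests a ramp that steepens with each record.

Let $F$ be a step profile with $\hat\imath=2$, $t_1=r$ and $q=q_2>r$, such that $W_\infty(d_F)=1$. This covers $P_{r,c_\infty}$ for $r^*<r<\hat p$, and the three-interval profile in the experiments of [1] when $0.9\hat p>r$. The demand $d=d_F$ has a single jump, at $q$, of size $J$ and weight $\omega$. Put
$$L=\ln\frac{q-1}{r-1},\qquad\kappa=\frac{r\omega^2}{L^2},\qquad\gamma_t=\kappa t+C,$$
where $C$ is a sufficiently large constant depending only on $F$.

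> **Algorithm Ramp.** On the $t$-th record $p$, raise the surplus to $e_t(p)$ if it is lower, where
> $$e_t(p)=\begin{cases}d(p)+\big(J-\gamma_t(q-p)\big)^+&\text{if }p<q,\\ d(p)&\text{if }p\ge q.\end{cases}$$

**Theorem 5.1 (Appendix D).** Let $F$ be as above.

1. Ramp stays within its budget and respects $F$ on all inputs. For every $n$, it satisfies (2.1) with $K=\kappa n+C+1$ on all inputs with at most $n$ records.
2. If an algorithm with unknown horizon respects $F$ on all inputs and satisfies (2.1) on all inputs of length at most $n$, then $K\ge(\kappa-o(1))n$.

The lower bound also applies to an algorithm that is tuned to one particular $n$.

**Remark 5.2.** The constant is smaller here than in Section 4 because the Pareto front is less demanding. An algorithm that knows $n$ must use the savings to improve its consistency from $c_\infty$ to $c_n$. Only the value of the last round is then left for smoothness.

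## 6 Discussion

For one-way trading, Pareto-optimality and smoothness are compatible at every finite horizon. The brittleness theorem of [1] is the limit of a quantitative law: the best Lipschitz constant grows quadratically with a known horizon, and linearly with the input length when the horizon is unknown. By the equivalence in [6], the same bounds hold for the expected profit in randomized one-max search.

Theorem 3.1 holds for every $n$, whereas the leading coefficients are asymptotic in $n$ with the other parameters fixed. We have not treated an unknown horizon for profiles with several jumps. It would also be interesting to know whether a reserve governs smoothness in other problems whose worst cases are continuous inputs, such as online knapsack.

# Appendix

## A Details from Section 2

*Proof of Lemma 2.2.* Suppose that an algorithm exchanges $a_1,\dots,a_k$ at rates $1<p_1<\dots<p_k$, reaching surpluses $0=y_0\le y_1\le\dots\le y_k$. Slicing horizontally gives
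$$\sum_ia_i=\sum_i(y_i-y_{i-1})\,u(p_i)=\operatorname{area}\bigcup_iB(p_i,y_i).\tag{A.1}$$
Apart from the final forced exchange, Threat($d$) trades only at records, where $y_i=d(p_i)$. So it spends at most $W_n(d)$ and reaches surplus $d(p^*)$.

Now let $A$ be any algorithm, and let $g(q)=\inf\{A(\sigma)-1:p^*=q\}$. Take a finite set of at most $n$ boxes of positive area under $d_A$. Up to an arbitrarily small area, each lies in some $B(q,g(q))$ with $q>1$. Reveal these rates $q$ in increasing order, followed by rates equal to $1$. After any such $q$, all remaining rates could equal $1$, so the surplus at that point is at least $g(q)$. By (A.1), the sets $B(q,g(q))$ cover an area of at most $1$. ∎

*Proof of Lemma 2.3.* A box of a rate at most $p$ lies below $T$. A box of a rate at least $p'$ has width at most $u(p')$. Thus neither meets $T$. The area of $T$ is
$$\int_p^{p'}s\,(u(x)-u(p'))\,dx=s(\lambda-1+e^{-\lambda}),$$
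and the stated bounds follow from $\frac{2-\lambda}{2+\lambda}\le e^{-\lambda}\le1-\lambda+\frac{\lambda^2}2$. Finally, let $x-1=\sqrt{(p-1)(p'-1)}$. Within $T$, the box of $x$ covers an area of
$$s(x-p)(u(x)-u(p'))=s(1-e^{-\lambda/2})^2\ge s(1+2/\lambda)^{-2}.\qquad∎$$

Triangles of disjoint intervals occupy different heights, so they are disjoint. We use this below without further mention.

## B Details from Section 3

Throughout this section, $d=d_F$.

*Proof of Lemma 3.3.* We may assume that $d_A(p)>d(q^-)$. The rectangle
$$Q=(u(q),u(p)]\times(d(q^-),d_A(p)]$$
lies in the box of $p$ under $d_A$. It is disjoint from $R(d)$: under $d$, the box of a rate below $q$ has height at most $d(q^-)$, and every other box has width at most $u(q)$. Since $d_A\ge d$, adding $p$ to any $n-1$ rates gives
$$W_{n-1}(d)+\operatorname{area}(Q)\le W_n(d_A)\le1.$$
The claim follows because $u(p)-u(q)=\frac{q-p}{(p-1)(q-1)}$. ∎

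*Proof of Theorem 3.1.* We begin with part 1. Note that $K\ge2$, and that $d^K$ is a demand with $d^K\ge d$. For $q>p$, Bernoulli's inequality and $d(q)\le q-1$ give
$$d^K(p)\ge d(q)\Big(1-K\frac{q-p}{q-1}\Big)\ge d(q)-K(q-p).$$
For $q\le p$ we have $d^K(p)\ge d(q)$. By Lemma 2.2, it therefore suffices to prove that $W_n(d^K)\le1$.

Fix rates $1<p_i\le x_i\le M$ for $i=1,\dots,n$. Put $u_i=u(x_i)$, $h_i=d(x_i)$ and $\bar z_i=\ln\frac{x_i-1}{p_i-1}$. For $z\in\prod_i[0,\bar z_i]$, define
$$\Phi(z)=\operatorname{area}\bigcup_{i=1}^n\,[0,u_ie^{z_i}]\times[0,h_ie^{-Kz_i}].$$
Then $W_n(d^K)$ is the supremum of $\Phi(\bar z)$ over all choices of the rates. Let $z$ maximize the continuous function $\Phi$. We show that $\Phi(z)\le1$. If $z=0$, then $\Phi(z)\le W_n(d)\le1$. Otherwise, relabel so that $z_n>0$.

*Step 1: deleting the $n$-th rectangle loses at most $1/K$.* Let this rectangle have width $U$ and height $H$. Then $UH\le u_nh_n\le1$. Let $U'$ be the largest width of another rectangle of height at least $H$, capped at $U$, with $U'=0$ if there is none. The deletion loses at most $(U-U')H$.

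Suppose that this quantity is positive, and decrease $z_n$ by a small $\tau>0$. The union gains the previously uncovered set $(U',Ue^{-\tau}]\times(H,He^{K\tau}]$. It loses an area of at most $UH(1-e^{-\tau})$. Since $z$ is a maximizer, letting $\tau\to0$ yields $K(U-U')H\le UH\le1$.

*Step 2: the other rectangles cover at most $\frac K{K-1}W_{n-1}(d)$.* Order them so that $x_1\le\dots\le x_{n-1}$. Let $\delta_k=u_k-u_{k+1}$ for $k<n-1$, and $\delta_{n-1}=u_{n-1}$. Then $\sum_k\delta_kh_k$ is the area covered by the boxes of these rates under $d$, so it is at most $W_{n-1}(d)$.

If rectangle $i$ reaches height $y>0$, then $y\le h_ie^{-Kz_i}$. Its width is therefore at most
$$u_i(h_i/y)^{1/K}\ \le\ \sum_{k\ge i}\delta_k(h_k/y)^{1/K}\ \le\sum_{k:\,h_k\ge y}\delta_k(h_k/y)^{1/K}.$$
The last expression does not depend on $i$, and its integral over $y$ is $\frac K{K-1}\sum_k\delta_kh_k$.

Since $W_{n-1}(d)=1-2/K$, the two steps give
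$$\Phi(z)\le\frac1K+\frac{K-2}{K-1}=1+\frac1K-\frac1{K-1}<1 .$$

For part 2, let the jump be at $q$ with size $J$, and put $b=q-1$. Suppose that $A$ respects $F$ $K$-smoothly. By (2.1) and the definitions of the two demands, $d_A(p)\ge d(x)-K(x-p)$ whenever $p\le x$. Hence
$$d_A(q-\eta)\ge d(q^+)-K\eta\qquad(0<\eta\le b).$$
Taking $\eta=b$ shows that $K\ge J/b$, so we may also take $\eta=J/(2K)\le b/2$. Lemma 3.3 then gives $J/2\le\mu b^2/\eta=2\mu Kb^2/J$. That is, $4\mu K\ge\omega^2$. ∎

We record a lower bound on the reserve. Suppose that $F$ is feasible and that $d$ is affine with slope $s>0$ on an interval of log-length $L$. Any $n-1$ rates miss a subinterval of log-length at least $L/n$. By Lemma 2.3, one more rate adds an area of at least $s(1+2n/L)^{-2}$. As $W_n(d)\le1$, we obtain
$$\mu_n(F)\ge s\,(1+2n/L)^{-2}.\tag{B.1}$$

*Proof of Corollary 3.2.* The value $c_n$ is attained, because $W_n$ of the demand of $P_{r,c}$ is continuous in $c$. The demand of $P_{r,c_n}$ has slope $1/r$ on $(r,\hat p)$. Apply (B.1) and Theorem 3.1. ∎

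## C Details from Section 4

We first determine the value of one round.

**Lemma C.1 (cf. [2, 7]).** For every demand and every $k\ge1$, we have $W_{k+1}+W_{k-1}\le2W_k$.

*Proof.* Let $w(p,q)=d(p)(u(p)-u(q))$, with $u(\infty)=0$ and $w(1,\cdot)=0$. Take a sorted list of rates, possibly with repetitions, and add the sentinels $1$ and $\infty$. The area covered by its boxes is the sum of $w$ over consecutive pairs. For $p\le p'\le q'\le q$,
$$w(p,q')+w(p',q)-w(p,q)-w(p',q')=(d(p')-d(p))(u(q')-u(q))\ge0 .$$
Consider sorted lists $x_1,\dots,x_{k+1}$ and $z_1,\dots,z_{k-1}$, with $z_0=1$ and $z_k=\infty$. Let $i\le k-1$ be the largest index with $z_i\le x_{i+1}$. Then $z_i\le x_{i+1}\le x_{i+2}\le z_{i+1}$. The lists
$$z_1,\dots,z_i,x_{i+2},\dots,x_{k+1}\qquad\text{and}\qquad x_1,\dots,x_{i+1},z_{i+1},\dots,z_{k-1}$$
have $k$ entries each. By the inequality above, their total area is at least that of the original two lists. ∎

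**Lemma C.2 (cf. [3]).** Let $d$ be a right-continuous, piecewise affine demand with slopes in $[0,1]$ that vanishes near $1$. Let $\ell$ be its total number of jumps and rising intervals. Then
$$W_\infty-W_k=\frac{\Lambda^2}{2k}+O(k^{-2}),\qquad W_k-W_{k-1}=\frac{\Lambda^2}{2k^2}+O(k^{-5/2}).$$
The implied constants depend only on upper bounds for $\ell$ and $\sum_iL_i$.

*Proof.* Any $k$ rates cut the rising intervals into at most $k+\ell$ gaps, whose triangles are uncovered. Let gap $g$ have slope $s_g$ and log-length $\lambda_g$. Lemma 2.3 and the Cauchy–Schwarz inequality show that the uncovered area is at least
$$\sum_g\frac{s_g\lambda_g^2}{2+\lambda_g}\ \ge\ \frac{\Lambda^2}{2k+2\ell+\sum_iL_i}.$$

Conversely, let $k>2\ell$. Cut the $i$-th rising interval into $k_i=\lceil(k-2\ell)\sqrt{s_i}L_i/\Lambda\rceil$ gaps of equal log-length. Select all their endpoints and all the jumps, which makes at most $k$ rates. Only the triangles of the gaps remain uncovered, and their area is at most
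$$\sum_i\frac{s_iL_i^2}{2k_i}\le\frac{\Lambda^2}{2(k-2\ell)}.$$
This proves the first estimate. For the second, let $m=\lceil\sqrt k\rceil$. By Lemma C.1,
$$\frac{W_{k+m}-W_k}m\le W_k-W_{k-1}\le\frac{W_k-W_{k-m}}m .$$
By the first estimate, both outer terms equal $\Lambda^2/(2k^2)+O(k^{-5/2})$. ∎

On a fixed partition, $\Lambda$ and the jump sizes depend continuously on the values $t_i>1$. For a tight sequence, the reserve equals $W_n-W_{n-1}$, and so
$$\mu_n(F_n)=(1+o(1))\,\frac{\Lambda^2}{2n^2}.\tag{C.1}$$

The main step is to show that the additions (4.1) are affordable.

**Lemma C.3.** Under the assumptions of Theorem 4.1, fix $\varepsilon\in(0,1)$. For all sufficiently large $n$, the function $\tilde d=d_{F_n}+\sum_q\varphi_q$ is a demand with $W_n(\tilde d)\le1$.

*Proof.* In this proof, write $d=d_{F_n}$, $\mu=\mu_n(F_n)$ and $\rho=2M\mu/\varepsilon$. The function $\varphi_q$ is positive exactly on the *window* $V_q=(q-\mu J_q/\varepsilon,\,q)$, whose length is at most $\rho/2=o(1)$. On this window it increases to $J_q$. Thus, for large $n$, the windows are disjoint and $\tilde d$ is a demand that agrees with $d$ outside them.

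Suppose that a set $S$ of at most $n$ rates covers an area greater than $1$ under $\tilde d$. We will remove all its rates from the windows, losing at most $\mu$ for each rate deleted. Fix a small $\delta>0$, less than half the length of every interval $I_i$ that is not a single point. Below, $C_1$ denotes a constant that is independent of $n$ and $\delta$.

*Step 1: $S$ has rates near each jump.* By Lemma C.2, $W_\infty(\tilde d)\le W_\infty(d)+O(\mu)=1+o(1)$. Hence $S$ leaves only an area of $o(1)$ uncovered in $R(\tilde d)$. By Lemma 2.3, for large $n$ it meets each fixed interval on which $\tilde d$ is affine with slope bounded away from zero. At each jump $q=q_i$, this has two consequences.

- **(L)** Either $d(q^-)\le\delta$, or $S$ contains a rate $p^-\in(q-\delta,q-\delta/2)$, and then $d(p^-)\ge d(q^-)-\delta$. Indeed, if $d(q^-)>\delta$, then $\tilde d$ has slope $1/t_{i-1}$ on that interval.
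- **(R)** Either $d$ is constant on $[q,q+\rho]$, or $S$ contains a rate $p^+\in(q+\delta/2,q+\delta)$. The first alternative holds if $I_i$ is a single point. Otherwise, $\tilde d$ has slope $1/t_i$ on that interval.

The modifications below affect only rates within distance $\rho$ of a jump, so they preserve (L) and (R). We apply them in turn to each jump $q$ whose window meets $S$. Put $b=q-1$.

*Step 2: moving a rate to $q$.* There are two cases.

*Case 1: $S$ meets $[q,q+\rho]$.* Move its smallest rate in this interval to $q$. If $d$ is constant there, no area is lost. Otherwise, by (R), the lost area lies in $[u(q+\delta),u(q)]\times[d(q),d(q)+\rho]$. It is therefore at most $\rho\delta/b^2\le C_1\delta\mu$. In this case, $V_q$ still contains a rate of $S$.

*Case 2: $S$ does not meet $[q,q+\rho]$.* Move its largest rate in $V_q$, say $p=q-\eta$, to $q$. By (4.1), $\tilde d(p)\le d(q)-\varepsilon\eta/\mu$. The rectangle $(u(q+\rho),u(q)]\times(\tilde d(p),d(q)]$ was uncovered before the move and is covered after it. The gain is thus at least
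$$\frac{\varepsilon\eta}\mu\cdot\frac\rho{b(b+\rho)}=\frac{2M\eta}{b(b+\rho)}.$$
The loss is at most $(u(p)-u(q))\,\tilde d(p)\le\frac{M\eta}{b(b-\eta)}$. For large $n$, the covered area does not decrease.

*Step 3: deleting the remaining rates in $V_q$.* Consider such a rate $p=q-\eta$. The part of its box with first coordinate at most $u(q)$ is covered by the box of $q$. By (L), the part below height $d(q^-)-\delta$ is empty or is covered by the box of $p^-$. Deleting $p$ therefore loses at most
$$\big(\varphi_q(p)+\delta\big)\frac\eta{b(b-\eta)}\ \le\ \big(1-\varepsilon+C_1\delta+o(1)\big)\mu .$$
In Case 1, charge the loss from Step 2 to one of these deletions. Choose $\delta$ so that $2C_1\delta<\varepsilon$. Then, for large $n$, each deleted rate is charged at most $\mu$.

Suppose that $k\ge0$ rates are deleted in total. The final set has at most $n-k$ rates, none of them in a window, so it covers at most $W_{n-k}(d)$. The original set therefore covered at most $W_{n-k}(d)+k\mu$. Since $\mu=W_n(d)-W_{n-1}(d)$, Lemma C.1 bounds this by $W_n(d)=1$, a contradiction. ∎

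**Lemma C.4.** Let $d$ be the demand of a step profile, and let $K>0$ be such that distinct jumps are more than $M/K$ apart. Suppose that $\tilde d\ge d$, and that $\tilde d(p)\ge d(p)+J_q-K(q-p)$ for every jump $q>p$. Then $\tilde d(p)\ge d(x)-(K+1)|x-p|$ for all $p,x\in[1,M]$.

*Proof.* The claim is immediate if $x\le p$ or $x-p\ge M/K$. Otherwise, $(p,x]$ contains at most one jump $q$. Since the slopes are at most $1$, we have $d(x)\le d(p)+(x-p)+J_q$, where the last term is absent if there is no such jump. The claim follows from $q-p\le x-p$. ∎

*Proof of Theorem 4.1.* The lower bound in part 1 follows from Theorem 3.1 and (C.1).

For part 2, let $p=q-\theta/n^2$. Lemma 3.3 and (C.1) give
$$d_{A_n}(p)\le d(q^-)+\frac{\Lambda^2(q-1)^2}{2\theta}+o(1).$$
Applying Lemma 3.3 with $q+\delta$ in place of $q$ gives $d_{A_n}(p)\le d(q^-)+J+\delta+o(1)$ for every small fixed $\delta>0$. The worst-case profit at $p^*=p$ is at most $1+d_{A_n}(p)$, so part 2 follows.

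For the upper bounds, choose $\varepsilon=\varepsilon_n\to0$ slowly enough that the conclusion of Lemma C.3 holds for all large $n$, and run Threat($\tilde d$). Let $\omega_n\to\omega$ be the largest jump weight of $d_{F_n}$, and set
$$K=\frac1\mu\max\Big\{\varepsilon,\ \frac{\omega_n^2}{4(1-\varepsilon)}\Big\}=(1+o(1))\frac{\omega^2n^2}{2\Lambda^2}.$$
We have $K\ge\varepsilon/\mu$, and
$$\eta(J_q-K\eta)\le\frac{J_q^2}{4K}\le(1-\varepsilon)\mu(q-1)^2.$$
Hence $\varphi_q(q-\eta)\ge J_q-K\eta$. By Lemma C.4, the algorithm respects $F_n$ $(K+1)$-smoothly. Finally, (C.1) shows that $\varphi_q(q-\theta/n^2)$ tends to $\min\{J,\Lambda^2(q-1)^2/(2\theta)\}$. This completes parts 1 and 3. ∎

**The two tight sequences.** Let $r^*<r<\hat p$, and let $d_c$ be the demand of $P_{r,c}$. For $c\le\tilde c$ and every $k\le\infty$,
$$0\le W_k(d_c)-W_k(d_{\tilde c})\le\Big(\frac{\hat p}c-\frac{\hat p}{\tilde c}\Big)u(\hat p),\tag{C.2}$$
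because the boxes change only within one rectangle of that area. At $c=r$, we have $W_\infty=\frac1r\ln\frac{M-1}{r-1}<1$. At $c=1$, the box of $\hat p$ has area $1$ and any rate in $(r,\hat p)$ adds to it, so $W_2>1$. Thus $1<c_2\le c_n\le c_\infty<r$ and $W_n(d_{c_n})=1$ for $2\le n\le\infty$. The limit of the nondecreasing sequence $c_n$ is feasible for every finite horizon, so it equals $c_\infty$.

The same argument applies to the multiples $aF$ of a step profile with no single-point interval. For $a$ close to $1/t_{\hat\imath}$, two rates in $I_{\hat\imath}$ cover an area greater than $1$. For large $a$, the demand vanishes. In between, $W_k$ is nonincreasing and continuous in $a$, uniformly in $k$.

*Proof of Corollary 4.2.* By horizontal slicing, the area of $R(d)$ is the sum of the jump weights plus $\sum_is_iL_i$. The demand of $P_{r,c_\infty}$ has one jump, of weight $\omega$, and all its rising intervals have slope $1/r$. Hence $1=\omega+\Lambda/\sqrt r$, that is, $\Lambda^2=r(1-\omega)^2$. The first claim now follows from Theorem 4.1.

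For the second, let $\mu(c)=\mu_n(P_{r,c})$ and $\Delta=\hat p/c_n-\hat p/c=\Theta(c-c_n)$. By (C.2),
$$\mu(c_n)\le\mu(c)\le\mu(c_n)+\Delta\,u(\hat p).$$
A Pareto-optimal algorithm also respects $P_{r,c}$. Apply Lemma 3.3 to it, with $F=P_{r,c}$, $p=\hat p$ and $q=r\hat p/c$. Here $d_c(q^-)=\hat p/c-1$, and $q-\hat p$ is bounded away from zero, so $\Delta=O(\mu(c))$. Together with (C.1), this gives $\mu(c)=\Theta(c-c_n+n^{-2})$. The jump weight is bounded away from zero for $c\le c'$, and Theorem 3.1 completes the proof. ∎

*Proof of Corollary 4.3.* The prediction $\hat p=M$ shows that $\bar c_n\ge\bar c_2>1$. Put $\alpha=1-1/\bar c_2$. For any $\hat p$, the demand of $P_{r,\bar c_n}$ has at most one jump, of weight at most $1/\bar c_n\le1-\alpha$. It has at most two rising intervals, of slope $1/r$ and total log-length $L'\le\ln\frac{M-1}{r-1}$.

If $L'\le r\alpha/2$, then $W_\infty\le1-\alpha/2$, so the reserve is at least $\alpha/2$. Otherwise, one rising interval has log-length at least $r\alpha/4$, and (B.1) gives a positive reserve of order $\Omega(n^{-2})$. Theorem 3.1 yields the upper bound, uniformly in $\hat p$.

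For the lower bound, take $c>1$ slightly below $\bar c_n$. Some prediction $\hat p$ has $W_n(d_c)>1$. It must satisfy $\hat p>c$, since otherwise $d_c$ is the demand of the constant profile $r$. Inequality (C.2) holds for this prediction as well. So if $c$ is close enough to $\bar c_n$, then $W_n(d_{\bar c_n})\ge1-n^{-2}$. By Lemma C.2, the reserve is at most $n^{-2}+W_n-W_{n-1}=O(n^{-2})$. The rising intervals contribute at most $\frac1r\ln\frac{M-1}{r-1}<1$ to $W_\infty$, so there is a jump of weight $\Omega(1)$. Theorem 3.1 gives $K_n=\Omega(n^2)$. ∎

## D Details from Section 5

*Proof of Theorem 5.1.* Put $b=q-1$. All implied constants depend only on $F$.

*Part 1.* Take $C$ large enough that $J/C\le(q-r)/2$. Each $e_t$ is a demand, and $e_1\ge e_2\ge\dots\ge d$. Let $p_1<p_2<\cdots$ be the records. The surplus after $p_i$ is $\max_{k\le i}e_k(p_k)$, and earlier boxes are wider. Thus, by (A.1), the amount that Ramp needs is the area of $\bigcup_iB(p_i,e_i(p_i))$.

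If $e_i(p_i)=d(p_i)$ for all $i$, this area is at most $W_\infty(d)=1$. Otherwise, let $t$ be the first index with $e_t(p_t)>d(p_t)$, and write $\gamma=\gamma_t$. Then $q-J/\gamma<p_t<q$. All the boxes lie in $R(e_t)$, whose area is
$$1+\int_{q-J/\gamma}^q\frac{J-\gamma(q-p)}{(p-1)^2}\,dp\ \le\ 1+\frac{J^2}{2\gamma(b-J/\gamma)^2}\ =\ 1+\big(1+O(1/\gamma)\big)\frac{\omega^2}{2\gamma}.$$

The earlier records cut $(r,p_t)$ into at most $t$ gaps. Their total log-length $L'$ satisfies $L-O(1/\gamma)\le L'\le L$. Consider the triangles of these gaps under $d$. The first $t-1$ boxes miss them by Lemma 2.3. The remaining boxes miss them because their width is at most $u(p_t)$. By Lemma 2.3 and the Cauchy–Schwarz inequality, these triangles have total area at least
$$\frac{L'^2}{r(2t+L')}\ \ge\ \big(1-O(1/\gamma)\big)\frac{\omega^2}{\kappa(2t+L)}.$$
Hence the budget suffices provided that $\gamma\ge\kappa(t+L/2)+O(1)$. This holds for every $t$ once $C$ is large enough.

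On an input with at most $n$ records, the final surplus is at least $e_n(p^*)\ge d(p^*)$. So Ramp respects $F$, and Lemma C.4 gives (2.1) with $K=\gamma_n+1$.

*Part 2.* Fix $\kappa'\in(0,\kappa)$. Suppose that $A$ respects $F$ on all inputs and satisfies (2.1) with $K=\kappa'n$ on inputs of length at most $n$. We derive a contradiction for all large $n$. Let $m=\lfloor\sqrt n\rfloor$, $w=J/K$ and $x_i=q-iw/m$. The adversary reveals, in order:

1. $n-m$ increasing rates, ending at $q-w$, that cut $(r,q-w]$ into gaps of equal log-length;
2. the rates $x_{m-1},\dots,x_1$;
3. the rate $q$, an arbitrarily fine increasing grid of $(q,M]$, and a final rate $1$.

After any rate $p$, the input could end with a single rate $1$. The surplus after $p$ is therefore at least $d(p)$. If the input ended in this way after $x_i$, for $1\le i\le m-1$, its length would be at most $n$. So by (2.1), the surplus after $x_i$ is at least
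$$d(q)-\frac{Kiw}m=d(q^-)+J\Big(1-\frac im\Big).$$

Consider the union in (A.1). It covers $R(d)$, except possibly for three parts:

- the triangles of the first $n-m$ gaps, of total area at most $L^2/(2r(n-m))$;
- the triangle of $(q-w,q)$, of area $O(n^{-2})$;
- an arbitrarily small area above height $d(q)$.

Outside $R(d)$, it covers the disjoint rectangles
$$\big(u(x_{i-1}),u(x_i)\big]\times\big(d(q^-),\,d(q^-)+J(1-i/m)\big],\qquad1\le i\le m-1 .$$
Each has width at least $w/(mb^2)$, so their total area is at least $\frac{\omega^2}{2K}(1-\frac1m)$. Both the budget and the area of $R(d)$ equal $1$. Since $L^2/r=\omega^2/\kappa$, it follows that
$$\frac{\omega^2}{2\kappa'n}\Big(1-\frac1m\Big)\ \le\ \frac{\omega^2}{2\kappa(n-m)}+O(n^{-2}).$$
As $\kappa'<\kappa$, this fails for all large $n$. ∎
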